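# The Approximation Ratio of Greedy k-means++

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy $k$-means++ chooses each of its $k$ centers by drawing $\ell$ candidates through $D^2$-sampling and keeping the one that lowers the cost most. Arthur and Vassilvitskii proposed it together with $k$-means++ and asked for its guarantees. We determine its worst-case expected approximation ratio, up to universal constants, for all $k,\ell\ge 2$:
$$\Theta\Big(\ell\cdot\min\{\ell,k\}^2\cdot\ln^3(e+k/\ell)\Big).$$

- **Few candidates.** For $\ell\le k^{1-\varepsilon}$ with $\varepsilon>0$ fixed, the ratio is $\Theta(\ell^3\log^3k)$. This closes the $\log^2(\ell\log k)$ gap left by Grunau, Özüdoğru, Rozhoň and Tětek, whose lower bound also required $\ell\le k^{0.1}$. For the number of candidates used by scikit-learn, the ratio is $\Theta(\log^6k)$.
- **Many candidates.** The cubic growth in $\ell$ ends at $\ell\approx k$. For $\ell\ge k$ the ratio is $\Theta(\ell k^2)$, which improves both the known upper bound and the known lower bound.

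The lower bound holds with constant probability. For large $k$ it persists when Lloyd's algorithm is run after the seeding.

## 1 Introduction

**Seeding for $k$-means.** Given a finite multiset $X\subset\mathbb R^d$, the $k$-means problem asks for $k$ centers minimizing the sum of squared distances from the points to their nearest centers. We write $\mathrm{OPT}$ for this minimum. In practice one runs Lloyd's local search, which can end arbitrarily far from optimal if it starts from poor centers. The $k$-means++ seeding of [AV07] picks the first center uniformly. It picks each later center with probability proportional to its squared distance from the centers chosen so far. The expected cost is $O(\log k)\cdot\mathrm{OPT}$, and this is tight.

**The greedy variant.** The same paper reports better empirical results when each step draws $\ell$ candidates and keeps the one giving the smallest cost, and it leaves the analysis of this variant open. Scikit-learn [PVG+11] uses the variant by default, with $\ell=\lfloor 2+\ln k\rfloor$.

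Its worst case is worse than that of $k$-means++. A lower bound of $\Omega(\ell\log k)$ appears in [BERS20]. Later, [GÖRT23] proved an upper bound of $O(\ell^3\log^3k)$ and, for $\ell\le k^{0.1}$, a lower bound of $\Omega(\ell^3\log^3k/\log^2(\ell\log k))$. These results leave the order of the ratio undetermined even for $\ell=2$, and they leave a polynomial gap for large $\ell$.

**The challenge of adaptive selection.** The candidates in one step are independent, but the winner depends on the entire data set and on all earlier centers. An optimal cluster may supply many good candidates that are rejected before it supplies a poor one that is accepted. A later step may then return to that cluster and waste a center. A tight analysis must account for both effects without losing more than a constant on either.

**Our approach: charging to the candidate pool, and optimal stopping.** For the upper bound, we charge each poor choice to the pool of candidates it came from. A geometric inequality then limits when greedy can return to a cluster. For the lower bound, we build an instance on which greedy imitates an optimal stopping rule. It begins by accepting very few points of a cluster and relaxes its standard as the alternatives run out.

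### 1.1 Overview of our Results

Let $\alpha(k,\ell)$ be the supremum of $\mathbb E[\text{cost}]/\mathrm{OPT}$ over all dimensions and all inputs with $\mathrm{OPT}>0$.

| Candidates | Previous lower bound | Previous upper bound [GÖRT23] | This paper |
|---|---|---|---|
| $2\le\ell\le k^{0.1}$ | $\Omega\Big(\frac{\ell^3\log^3k}{\log^2(\ell\log k)}\Big)$ [GÖRT23] | $O(\ell^3\log^3k)$ | $\Theta(\ell^3\log^3k)$ |
| $k^{0.1}<\ell\le k$ | $\Omega(\ell\log k)$ [BERS20] | $O(\min\{\ell^3\log^3k,\ \ell k^2\log k\})$ | $\Theta(\ell^3\log^3(2k/\ell))$ |
| $\ell>k$ | $\Omega(\ell\log k)$ [BERS20] | $O(\ell k^2\log k)$ | $\Theta(\ell k^2)$ |

*Table 1: Bounds on $\alpha(k,\ell)$. The entry $\ell k^2\log k$ comes from the bound stated in [GÖRT23, Theorem 1.4] for arbitrary selection rules.*

Throughout, we use the abbreviations
$$\lambda=\ln(e+k/\ell),\qquad \tau=\lambda\cdot\min\{\ell,k\}.$$
They satisfy $\lambda\ge1$, $\;2\le\tau\le1.32k$, and $1+\ln k=O(\tau)$. Our result is that $\alpha(k,\ell)=\Theta(\ell\lambda\tau^2)$.

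**Theorem 3.1** (Informal)**.** *On every input, greedy $k$-means++ has expected cost $O(\ell\lambda\tau^2)\cdot\mathrm{OPT}$.*

**Theorem 4.1** (Informal)**.** *For all $k,\ell\ge2$ there is an input on which its cost is $\Omega(\ell\lambda\tau^2)\cdot\mathrm{OPT}$ with constant probability.*

Both proofs are self-contained and allow arbitrary tie-breaking. For large $k$ they also cover implementations whose first center is a single uniform draw. The hard instances have dimension $O(k)$ and a very large aspect ratio, and we do not optimize constants.

## 2 Overview of the Techniques and Analysis

### 2.1 The Algorithm and Two Basic Inequalities

We number the steps $0,\dots,k-1$ and let $D_0$ be the constant function $\operatorname{diam}(X)+1$. Given $D_i$, define
$$\varphi_i(S)=\sum_{x\in S}D_i(x)^2,\qquad \varphi_i=\varphi_i(X),\qquad \operatorname{gain}_i(x)=\sum_{z\in X}\big(D_i(z)^2-\|z-x\|^2\big)_+ .$$
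Step $i$ draws $\ell$ independent candidates, each equal to $x$ with probability $D_i(x)^2/\varphi_i$. It selects a candidate $c_i$ of largest gain and sets $D_{i+1}(z)=\min\{D_i(z),\|z-c_i\|\}$.

With this choice of $D_0$, step $0$ draws uniform candidates and keeps the cheapest, as usual. The final cost is $\varphi_k$, and every $D_i$ is $1$-Lipschitz. If the cost reaches zero, the run stops and all later terms in our sums are zero. We write $\mathbb E_i$ for expectation given the history before step $i$.

**Lemma 2.1** (Pool bound)**.** *If $g\ge0$ is determined before step $i$, then*
$$\mathbb E_i[g(c_i)]\le\ell\sum_{x\in X}\frac{D_i(x)^2}{\varphi_i}\,g(x).$$

*Proof.* The value $g(c_i)$ is at most the sum of $g$ over the candidates. ∎

Dominating a statistic of an adaptively chosen point by that of an i.i.d. pool containing it is the monotonicity argument of [HRS21]. Here the algorithm itself supplies the pool, and [GÖRT23] use the same bound.

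The pool bound holds for any selection rule. The next inequality lets us use the fact that the rule is greedy. It says that once a center has been placed near $x$, selecting $x$ cannot gain much.

**Lemma 2.2** (Gain bound)**.** *If $j\le i$ and $D_j(x)>0$, then*
$$\operatorname{gain}_i(x)\le 4\,\frac{D_i(x)}{D_j(x)}\sqrt{\varphi_i\varphi_j}.$$

*Proof.* Let $Z=\{z\in X:\|z-x\|<D_i(z)\}$. Each $z\in Z$ satisfies $D_j(x)\le D_j(z)+\|z-x\|\le2D_j(z)$. Hence $|Z|\le4\varphi_j/D_j(x)^2$.

Also $D_i(z)-\|z-x\|\le D_i(x)$, so $z$ contributes at most $2D_i(x)D_i(z)$ to the gain. By Cauchy–Schwarz, the gain is at most $2D_i(x)\sqrt{|Z|\varphi_i}$. ∎

### 2.2 The Three Factors in the Ratio

Consider an optimal cluster made of a heavy point and a light outlier. Three quantities determine how much damage it can cause.

1. While its distance to the nearest center stays fixed, the cluster can supply about $\ell\lambda$ rejected candidates.
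2. This can be repeated at about $\tau$ distance scales. Together with the first effect, this makes the outlier about $\ell\lambda\tau$ times more likely to be selected than under $k$-means++.
3. After selecting the outlier, greedy may waste a center on the heavy point. This multiplies the damage by about $\tau$.

Section 3 shows that nothing worse can happen, and Section 4 attains all three factors on one instance.

## 3 The Upper Bound

**Theorem 3.1.** *For all $k,\ell\ge2$ and every input, $\mathbb E[\varphi_k]=O(\ell\lambda\tau^2)\cdot\mathrm{OPT}$.*

### 3.1 Overview of Existing Approaches and their Losses

The analysis of [AV07], in the form given by [Das19], charges each wasted center the average cost of an uncovered optimal cluster. To extend it to the greedy rule, [GÖRT23] show that a cluster supplies $O(\ell^2\log^2k)$ candidates in expectation before it is covered or solved. They distinguish steps in which a nearby candidate is likely to win from steps in which the total cost is likely to fall. Summing the charges then costs a further factor $\ell\log k$.

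We keep this outline and this case distinction. Section 3.2 gives a short self-bounding argument for the number of candidates, with $\lambda$ in place of $\log k$. Section 3.3 uses Lemma 2.2 to reduce the factor $\ell\log k$ to $\tau$.

### 3.2 Bounding the Exposure of a Cluster

**Lemma 3.2.** *Fix $\mu\in\mathbb R^d$ and $M_0>0$. Let $R_i=D_i(\mu)$, and let $m_i$ be the number of points of $X$ within distance $R_i/10$ of $\mu$. Then*
$$\mathbb E\sum_{i<k:\ m_i\ge M_0}\frac{M_0R_i^2}{\varphi_i}=O(\ell\lambda^2).$$

*Proof.* Fix $M>0$. Call step $i$ *active* if $R_i>0$ and $M\le m_i<2M$. Put $p_i=MR_i^2/\varphi_i$ and $S=\mathbb E\sum_{i\text{ active}}p_i$. It suffices to show that $S=O(\ell\lambda^2)$. The lemma then follows by summing over $M=2^jM_0$ with weights $2^{-j}$.

Both $R_i$ and $m_i$ are nonincreasing, so the active steps form an interval. Let $i_0$ be its first step. Call the $m_i$ points within $R_i/10$ of $\mu$ the *core*.

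*Progress in one step.* Let $i$ be active. Every core point costs at least $0.81R_i^2$. So a candidate lies in the core with probability at least $0.81p_i$, and in particular $p_i\le1.24$. Every core point has gain at least $(0.81-0.04)MR_i^2>p_i\varphi_i/2$.

Let $h$ be the probability that one of the candidates $2,\dots,\ell$ has gain at least $p_i\varphi_i/2$. If this happens, $\ln\varphi$ falls by at least $p_i/2$. If it does not happen and the first candidate is in the core, then a core point is selected. Therefore
$$A_i=\mathbb I[c_i\text{ is in the core}]+\min\{1,\ln(\varphi_i/\varphi_{i+1})\}$$
satisfies $\mathbb E_i[A_i]\ge0.81p_i(1-h)+hp_i/2\ge p_i/2$.

*Progress in one block.* Divide the active steps into blocks. The first block consists of those with $R_i>R_{i_0}/10$. The later blocks are the maximal remaining intervals on which $R_i$ is constant. Selecting a core point ends a block.

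Let $i'\le i''$ be the first and last steps of a block with $p_i\ge e^{-\lambda}$. Then
$$\ln\frac{\varphi_{i'}}{\varphi_{i''}}=\ln\frac{p_{i''}}{p_{i'}}+2\ln\frac{R_{i'}}{R_{i''}}\le\lambda+5 .$$
So the $A_i$ of such steps sum to at most $\lambda+7\le8\lambda$ in each block. The steps with $p_i<e^{-\lambda}$ contribute at most $ke^{-\lambda}\le\ell$ to $S$.

Let $T$ count the active steps outside the first block with $R_{i+1}<R_i$. There are at most $T+2$ blocks, so
$$S\le\ell+16\lambda\,(2+\mathbb E T).\tag{1}$$

*The number of blocks.* Outside the first block, the set $B_i=\{x\in X:\|x-\mu\|<R_i\}$ lies in the core of step $i_0$, so $|B_i|<2M$. The radius decreases exactly when $c_i\in B_i$.

Call $x\in B_i$ *peripheral* if at most $\varepsilon M$ points of $B_i$ are at least as far from $\mu$ as $x$ is. There are at most $\varepsilon M$ peripheral points, and each costs at most $4R_i^2$. By Lemma 2.1, one of them is selected with probability at most $4\ell\varepsilon p_i$.

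Selecting any other point of $B_i$ removes more than $\varepsilon M$ points from $B_i$, which can happen at most $2/\varepsilon$ times. Hence $\mathbb ET\le2/\varepsilon+4\ell\varepsilon S$. With $\varepsilon=1/(128\ell\lambda)$, inequality (1) becomes $S\le O(\ell\lambda^2)+S/2$. Since $S$ is finite, the proof is complete. ∎

### 3.3 Proof of Theorem 3.1

Fix an optimal clustering. A cluster $K$ has centroid $\mu_K$ and optimal cost $\mathrm{OPT}_K=|K|\sigma_K^2$. For $x\in K$ let $\delta(x)=\|x-\mu_K\|$, and recall that
$$\sum_{z\in K}\|z-x\|^2=|K|\big(\sigma_K^2+\delta(x)^2\big).\tag{2}$$

Call $x\in K$ *expensive* at step $i$ if $D_i(x)>100(\delta(x)+\sigma_K)$, and *cheap* otherwise. The cheap points cost $O(\mathrm{OPT})$ in total. If $x\in K$ is expensive and $R_i=D_i(\mu_K)$, then
$$0.99\,D_i(x)\le R_i\le1.01\,D_i(x),\qquad \delta(x)+\sigma_K<R_i/99.\tag{3}$$
By Markov's inequality, at least half of $K$ then lies within $R_i/10$ of $\mu_K$. Thus $\varphi_i(K)\ge0.4|K|R_i^2$, and (2) gives
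$$\operatorname{gain}_i(x)\ge\varphi_i(K)-|K|\big(\sigma_K^2+\delta(x)^2\big)\ge\varphi_i(K)/2.\tag{4}$$

Let $p_i(K)=|K|R_i^2/\varphi_i$ if $K$ has an expensive point at step $i$, and let $p_i(K)=0$ otherwise. We have $p_i(K)\le2.5$. Together with Lemma 3.2 for $M_0=|K|/2$, this yields
$$\mathbb E\sum_ip_i(K)=O(\min\{\ell\lambda^2,k\})=O(\lambda\tau).\tag{5}$$

A cluster becomes *covered* the first time an expensive point of it is selected. A step that covers no new cluster is *wasted*. If step $j$ covers $K$, set $Y_K=|K|\delta(c_j)^2$ and $P_K=p_j(K)$. If $K$ is never covered, set $Y_K=0$ and $P_K=1$.

By (3), expensive points satisfy $D_j(x)^2\le2R_j^2$. So Lemma 2.1 gives, for every function $G\ge0$,
$$\mathbb E\big[Y_K\,G(P_K)\big]\le2\ell\,\mathrm{OPT}_K\cdot\mathbb E\sum_{j:\,p_j(K)>0}p_j(K)\,G(p_j(K)).\tag{6}$$

Let $J_i$ be the cost, before step $i$, of the points that are cheap or lie in covered clusters. By (2), every $J_i$ is at most $J:=O(\mathrm{OPT})+\sum_KY_K$. By (5) and (6), $\mathbb EJ=O(\ell\lambda\tau)\mathrm{OPT}$.

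Let $w_i$ be the number of wasted steps before step $i$, and let $u_i=w_i+k-i$. At most $u_i$ clusters are uncovered, and $k-i\le u_i\le k$. Therefore
$$\mathbb E\sum_{i<k}J_i/u_i\le(1+\ln k)\,\mathbb EJ=O(\ell\lambda\tau^2)\,\mathrm{OPT}.\tag{7}$$
We assign each wasted step $i$ the *charge* $\varphi_i/u_i$. The theorem follows from the next two claims.

**Claim 3.3.** *$\mathbb E[\varphi_k]$ is at most the expected total charge plus $O(\ell\lambda\tau^2)\mathrm{OPT}$.*

*Proof.* Let $\Psi_i=\varphi_iw_i/u_i$, with $\Psi_i=0$ when $w_i=0$. If $w_k>0$ then $\Psi_k=\varphi_k$. Otherwise every cluster is covered. In both cases $\varphi_k\le\Psi_k+J$. For $i<k$,
$$\Psi_{i+1}\le\varphi_{i+1}\frac{w_i}{u_i-1}+\mathbb I[i\text{ is wasted}]\,\frac{\varphi_i}{u_i}.$$
The fraction $w_i/(u_i-1)$ is at most $1$, and we read it as $0$ if $w_i=0$.

For an uncovered cluster $K$, let $f_K$ be the cost of its expensive points, so that $\sum_Kf_K=\varphi_i-J_i$. Greedy gains at least as much as its first candidate. By the first inequality in (4) and Cauchy–Schwarz,
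$$\varphi_i-\mathbb E_i[\varphi_{i+1}]\ge\sum_{K\text{ uncovered}}\frac{f_K^2}{\varphi_i}-\xi_i\ge\frac{\varphi_i-2J_i}{u_i}-\xi_i,\qquad \xi_i:=4\sum_Kp_i(K)\,\mathrm{OPT}_K .$$
Hence $\mathbb E_i[\Psi_{i+1}]-\Psi_i$ is at most $2J_i/u_i+\xi_i$ plus the expected charge of step $i$. Sum over $i$ and apply (5) and (7). ∎

**Claim 3.4.** *The expected total charge is $O(\ell\lambda\tau^2)\mathrm{OPT}$.*

*Proof.* A wasted step is of one of three types.

*Type 1: $c_i$ is cheap.* This has probability $O(\ell\,\mathrm{OPT}/\varphi_i)$. The expected total charge is $O(\ell(1+\ln k))\mathrm{OPT}$.

*Type 2: $c_i$ is an expensive point of a covered cluster and has gain less than $\varphi_i/(8u_i)$.* If $\varphi_i\le4J_i$, the charge is at most $4J_i/u_i$.

Otherwise, consider the expensive points of uncovered clusters with $f_K\ge\varphi_i/(4u_i)$. They carry at least half of the cost, and by (4) each has gain at least $\varphi_i/(8u_i)$. A type 2 step needs one candidate in a covered cluster and no candidate among these points. Its probability is thus at most $\ell\,2^{1-\ell}J_i/\varphi_i\le J_i/\varphi_i$. In both cases (7) bounds the total charge.

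*Type 3: $c_i$ is an expensive point of a covered cluster $K$ and has gain at least $\varphi_i/(8u_i)$.* Fix $K$, and condition on the history up to and including the step $j$ that covers it. The point $c_i$ was also expensive at step $j$. So Lemma 2.2 and (3) give
$$\frac{\varphi_i}{8u_i}\le5\,\frac{R_i}{R_j}\sqrt{\varphi_i\varphi_j},\qquad\text{and hence}\qquad\frac{\varphi_i}{u_i}\le\frac{1600\,u_i\,|K|R_i^2}{P_K}.$$

We have $R_{j+1}\le\delta(c_j)$, and by (3) each type 3 step in $K$ divides $R_i$ by at least $99$. The values $|K|R_i^2$ at these steps therefore sum to at most $2Y_K$. For any threshold $v>0$, those with $u_i\le v$ have total charge at most $3200\,vY_K/P_K$.

For the remaining steps we use Lemma 2.1. Step $i$ selects an expensive point of $K$ with probability at most $2\ell Y_K/\varphi_i$. So the steps with $u_i>v$ have expected total charge at most
$$\sum_{i<k}\frac{2\ell Y_K}{\max\{v,k-i\}}\le4\ell Y_K\ln(1+k/v).$$

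If $\ell>k$, take $v=k$, so that no step has $u_i>v$. By (6) with $G(p)=k/p$, the expected charge for $K$ is $O(\ell k^2)\mathrm{OPT}_K$.

If $\ell\le k$, take $v=\ell P_K$. The conditional expected charge is then $O(Y_KG(P_K))$, where $G(p)=\ell\ln(e+k/(\ell p))$. The function $pG(p)$ is increasing, and $G(p)\le3\ell\lambda$ for $p\ge e^{-\lambda}$. Hence $pG(p)\le3\ell\lambda(p+e^{-\lambda})$ for all $p>0$. By (5), (6) and $ke^{-\lambda}\le\ell$, the expected charge for $K$ is $O(\ell^3\lambda^3)\mathrm{OPT}_K$.

Both bounds are $O(\ell\lambda\tau^2)\mathrm{OPT}_K$. Summing over $K$ proves the claim and Theorem 3.1. ∎

## 4 The Lower Bound

**Theorem 4.1.** *There is a universal constant $c>0$ with the following property. For all $k,\ell\ge2$, some input with $\mathrm{OPT}>0$ satisfies*
$$\Pr\big[\varphi_k\ge c\,\ell\lambda\tau^2\cdot\mathrm{OPT}\big]\ge c .$$

We assume that $k$ exceeds a large constant, and treat bounded $k$ in Appendix B. Our points have rational weights, which become multiplicities after rescaling.

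### 4.1 Overview of Existing Constructions

The layout of our instance follows [GÖRT23]. A heavy point and a light outlier are surrounded by points at rapidly decreasing distances, and decoy points delay the approach to them. The last stage, which makes greedy waste a center, adapts the simplex construction of [BERS20].

Our new ingredient is a graded family of decoys. Greedy removes the most attractive decoys first, so it gradually becomes less selective about points near the cluster. It may skip distance scales, but it skips only a constant number per phase in expectation. This use of relaxing thresholds is classical in optimal stopping [GM66].

We analyze this process as an abstract game in Section 4.2 and realize it in Euclidean space in Section 4.3.

### 4.2 A Selection Game

Let $K_0$ be a large constant, and choose $N$ and $t$ as follows.

- If $k/\ell\ge K_0$, let $N$ be the largest number of the form $2^{2^G}$ that is at most $\sqrt{k/\ell}$, and let $t=2\lceil\ell\ln N\rceil$. Then $\ln N=\Theta(\lambda)$ and $\ln N\le\lambda$.
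- If $k/\ell<K_0$, let $N=0$ and $t=2\lfloor k/8\rfloor$. Then $\lambda=\Theta(1)$ and $t=O(\ell)$.

In both cases $t=\Theta(\tau)$. Set
$$\beta=\frac1{t\ell\lceil\lambda\rceil},\qquad n=k-2-t-(t/2+1)(N+1).$$
For large $K_0$ and $k$ we have $k/3\le n\le k$.

The game has a *hub* of weight $1$, a *bait* of weight $\beta$, $n$ *spokes* of weight $1/n$ each, and *satellites* $a_1,\dots,a_t$ of weight $1/t$ each. For $0\le j\le t/2$, let $U_j$ consist of the hub, the bait, the spokes and $a_{j+1},\dots,a_t$. Its total weight $W_j$ lies in $[2,4]$.

In phase $j$, the bait has *rank* $0$, the satellite $a_i$ has rank $(i-j)/t$, and the hub and spokes have rank $1$. The weight of the items of $U_j$ with rank at most $q$ is
$$\text{at most }3q+\beta\ \text{ for all }q>0,\qquad\text{at least }q/2\ \text{ for }2/t\le q\le1.\tag{8}$$

Each phase starts with $N$ fresh *decoys*. Decoy $s$ has rank
$$q_s=\frac{500}{\ell\ln(s+1)}.$$
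These ranks are irrational, so distinct items can tie only at rank $1$.

> **A step of phase $j$, with $m$ decoys left.** Draw $\ell$ independent candidates. Each is a given remaining decoy with probability $1/(m+1)$. With the remaining probability $1/(m+1)$, it is an item of $U_j$ drawn in proportion to weight. Select a candidate of smallest rank. If it is a decoy, remove it and continue. Otherwise the phase ends.

The game starts in phase $0$. If a phase ends with the bait, the game is *won*. If it ends with a satellite $a_i$ where $i\le t/2$, phase $i$ begins. In all other cases the game is *lost*.

**Lemma 4.2.** *In every phase,*

*(a) the phase ends with the bait with probability $\Omega(1/t)$, and*

*(b) the item that ends the phase has expected rank $O(1/t)$.*

*Proof.* Call the step with $m$ decoys left *step $m$*. Its *payment* is the rank of the selected item if the phase ends there, and zero otherwise.

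*One-step estimates.* The following bounds hold given any history that reaches step $m$. The bait is selected whenever it is drawn. Since $\ell\beta\le1$,
$$\Pr[\text{the bait is selected}]\ge\frac{\ell\beta}{8(m+1)}.\tag{9}$$
A payment above $q$ requires that no candidate from $U_j$ have rank at most $q$. By (8),
$$\mathbb E[\text{payment}]\le\frac2t+\int_0^1e^{-\ell q/(8(m+1))}\,dq\le\frac2t+\frac{8(m+1)}\ell.\tag{10}$$
If $N=0$, these two bounds prove the lemma. From now on, assume $N>0$.

For $m\ge9$ put $s=\lceil\sqrt m\rceil$, so that $q_s=O(1/(\ell\ln m))$. An item of $U_j$ with rank at most $q_s$ is drawn with probability at most $\ell(3q_s+\beta)/(m+1)=O(1/(m\ln m))$.

An item of $U_j$ with larger rank can be selected only if no candidate is a decoy of index at least $s$. Since $s/(m+1)\le1/2$, this has probability at most
$$\frac{\ell}{m+1}\Big(\frac s{m+1}\Big)^{\ell-1}=O\Big(\frac1{\ell\,m^{3/2}}\Big).$$
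Therefore, for $m\ge9$,
$$\Pr[\text{the phase ends}]=O\Big(\frac1{m\ln m}\Big),\qquad\mathbb E[\text{payment}]=O\Big(\frac1{\ell\,m\ln^2m}\Big).\tag{11}$$

*Part (a).* Over $\sqrt N\le m\le N$, the ending probabilities in (11) sum to $O(1)$, and each is at most $1/2$ when $K_0$ is large. So each of these steps is reached with probability $\Omega(1)$. Summing (9) over them gives $\Omega(\ell\beta\ln N)=\Omega(1/t)$.

*Part (b).* We will show that
$$\Pr[\text{step }m\text{ is reached}]=O\Big(\frac{\ln^2(m+2)}{\ln^2N}\Big).\tag{12}$$
Given (12), apply (10) for $m<9$ and (11) for $m\ge9$. The expected total payment is then
$$O\Big(\frac1t+\frac1{\ell\ln^2N}\sum_{m=0}^N\frac1{m+1}\Big)=O(1/t),$$
as required. To prove (12), we first show that decoys of large index disappear early.

**Claim 4.3.** *For $m,s\ge1$, the probability that step $m$ is reached while a decoy of index greater than $s$ remains is at most $m(m+2)/s$.*

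*Proof of Claim 4.3.* We may assume $s<N$. Let $\psi(x)=\sum_{i>x}\frac1{i(i+2)}$. When $y$ decoys remain and $x$ of them have index at most $s$, put $Z=\psi(x)-\psi(y)\ge0$. Put $Z=0$ once the phase has ended.

If a step draws no decoy, the phase ends. Given that it draws a decoy, the best decoy drawn has index at most $s$ with probability
$$\frac{(x+1)^\ell-1}{(y+1)^\ell-1}\le\frac{x(x+2)}{y(y+2)}.$$
The inequality holds because $(z^\ell-1)/(z^2-1)$ is nondecreasing for $z>1$.

Removing the best decoy drawn thus raises $\psi(x)$ by at most $1/(y(y+2))$ in expectation. It raises $\psi(y)$ by exactly this amount. Ending the phase instead can only lower $Z$. So $Z$ is a nonnegative supermartingale, and it starts below $\psi(s)\le1/s$. On the event in the claim, $Z\ge1/(m(m+2))$, and Markov's inequality applies. ∎

Let $M_g=2^{2^g}$, so that $N=M_G$. For $7\le g\le G$, *stage $g$* consists of the steps $M_{g-1}<m\le M_g$. Call the stage *clean* if all decoys remaining at its start have index at most $s=M_g^4$. By Claim 4.3, the probability that stage $g$ is reached and is not clean is at most $2M_g^{-2}$.

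In a clean stage, drawing an item of $U_j$ with rank at most $q_s$ ends the phase. We have $2/t\le100/(\ell\ln M_g)\le q_s\le1$, and the sum of $1/(m+1)$ over the stage is at least $\frac14\ln M_g$. By (8), the phase survives a clean stage with conditional probability at most
$$\exp\Big(-\frac{\ell q_s}8\cdot\frac{\ln M_g}4\Big)\le e^{-100/32}<\frac1{16}.$$

Now split according to the first stage $h$ that is not clean, if there is one. The probability of surviving stages $G,\dots,g$ is at most
$$16^{-(G-g+1)}+\sum_{h=g}^G\min\big\{16^{-(G-h)},\,2M_h^{-2}\big\}\le16^{-(G-g+1)}+2\sum_{h=g}^G\frac{4^{h-G}}{M_h}=O(4^{g-G}).$$
Here we bounded each minimum by the geometric mean. Since $4^{g-G}=\ln^2M_g/\ln^2N$, this proves (12) and Lemma 4.2. ∎

**Lemma 4.4.** *The game is won with probability $\Omega(1)$.*

*Proof.* Let $T\le t$ be the number of phases played. By Lemma 4.2(a), $\Pr[\text{win}]=\Omega(\mathbb ET/t)$. In a lost game, the ranks of the items that end the phases sum to more than $1/2$. So Lemma 4.2(b) gives $\Pr[\text{loss}]=O(\mathbb ET/t)$. Thus $\Pr[\text{win}]=\Omega(\Pr[\text{loss}])$, and the two probabilities sum to one. ∎

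### 4.3 From the Game to a Euclidean Instance

Let $\Lambda$ be a large integer. In this subsection only, asymptotic notation refers to $\Lambda\to\infty$ with $k$ and $\ell$ fixed. Put
$$r_j=\Lambda^{4^{t-j}}\quad(0\le j\le t),\qquad\eta=1/\Lambda,\qquad\rho=\frac n4\sqrt{\tau/k}.$$
Then $r_{j+1}^2=o(\eta r_j)$, and $3\le\rho\le n/3$ for large $k$. Let the vectors $e_j$, $f_i$ and $e_{j,s}$ be orthonormal. The instance has the following $k+1$ locations.

| Point | Position | Weight |
|---|---|---|
| hub | $0$ | $1$ |
| bait | $-f_0$ | $\beta$ |
| spoke $i$, for $1\le i\le n$ | $\rho\big(\frac12f_0+\frac{\sqrt3}2f_i\big)$ | $1/n$ |
| anchor $a_0$ | $r_0e_0$ | $\Lambda$ |
| satellite $a_j$, for $1\le j\le t$ | $r_je_j$ | $1/t$ |
| guide $g_j$, for $0\le j\le t/2$ | $r_jv_j$ | $\eta$ |
| decoy $(j,s)$, for $0\le j\le t/2$ and $1\le s\le N$ | $a_0+\sqrt{\gamma_{j,s}}\,e_{j,s}$ | $1$ |

Here $v_j$ is the vector in the span of $U_j$ satisfying
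$$\langle v_j,x\rangle=1-\operatorname{rank}_j(x)\qquad\text{for all }x\in U_j .$$
It exists because the hub has rank $1$ and the other points of $U_j$ are linearly independent. Its $f$-coordinates do not depend on $\Lambda$, and its $e$-coordinates tend to zero. Hence $1\le\|v_j\|=O(1)$.

Let $\widetilde W_j=W_j+o(1)$ be the total weight of $U_j$ and the guides $g_i$ with $i\ge j$. We set
$$\gamma_{j,s}=\widetilde W_jr_j^2+2\eta r_j(1-q_s).$$

**Lemma 4.5.** *With probability at least $\Pr[\text{win}]-o(1)$, the algorithm reaches a state in which the centers are exactly the locations other than the hub and the spokes.*

*Proof.* We couple the algorithm with the game. The algorithm makes only $k\ell$ draws, so we may ignore an error probability of $o(1)$ in each draw.

Say that $a_j$, $g_j$ and the decoys $(j,s)$ have *level* $j$. Say that the algorithm is *in phase $j$* if its centers are $a_j$, all points of level below $j$, and possibly some decoys of level $j$. The first center is the anchor with probability $1-o(1)$, and this starts phase $0$.

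From then on, an unselected decoy $(j,s)$ has cost and gain exactly $\gamma_{j,s}$, and it contributes to no other point's gain. This is because its direction from the anchor is orthogonal to every other point.

*Within a phase.* In phase $j$, let $z$ be a point of $U_j$ or a guide of level at least $j$. Its nearest center is $a_j$, at squared distance $r_j^2+\|z\|^2$.

So $U_j$ costs $(W_j+o(1))r_j^2$, divided asymptotically in proportion to weight. Each remaining decoy of level $j$ also costs $(W_j+o(1))r_j^2$. All other points cost $o(r_j^2)$ in total. The candidate distribution therefore converges to that of the game.

For $x\in U_j$, summing over the points $z$ above gives
$$\operatorname{gain}(x)=\sum_z\operatorname{weight}(z)\big(r_j^2+2\langle z,x\rangle-\|x\|^2\big)=\widetilde W_jr_j^2+2\eta r_j\big(1-\operatorname{rank}_j(x)\big)+O(r_{j+1}^2).$$
The middle term comes from $z=g_j$, and the error is $o(\eta r_j)$. Comparing with $\gamma_{j,s}$, we see that for large $\Lambda$ greedy selects a candidate of smallest rank.

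*Between phases.* A satellite, guide or decoy of level $h$ is at distance $\Omega(r_h)$ from every other location. It therefore costs $\Omega(\eta r_h^2)$ until it is selected.

Suppose a phase ends with $a_i$, where $i\le t/2$. Each unselected point of level below $i$ then costs $\Omega(\eta r_{i-1}^2)$, while all other points together cost $O(r_i^2)=o(\eta r_{i-1}^2)$. With probability $1-o(1)$, the former are all selected before any other point is drawn. Phase $i$ then begins with all its decoys present.

Suppose instead that a phase ends with the bait. The hub and spokes then cost $O(1)$, while every other unselected point costs $\Omega(\Lambda)$. With probability $1-o(1)$ all those other points are selected first, which gives the required state. ∎

### 4.4 Proof of Theorem 4.1

Take $\Lambda$ large. By Lemmas 4.4 and 4.5, the algorithm reaches the state of Lemma 4.5 with probability $\Omega(1)$. At that point $n$ steps remain.

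A spoke has squared distance $\rho^2$ to the hub and $\rho^2+\rho+1$ to the bait. Its squared distance to another spoke is $\frac32\rho^2\ge\rho^2+\rho+1$. So until the hub is selected, the hub costs $1$, and each unselected spoke has cost and gain exactly
$$\kappa=\frac{\rho^2+\rho+1}n\le\frac\tau8 .$$

With $m$ spokes unselected, the hub has gain $1+m(\rho+1)/n$. This exceeds $\kappa$ whenever $m\ge\rho+1$, and in those steps the hub is selected if it is drawn. Each candidate is the hub with probability $1/(1+m\kappa)\ge1/(m\tau)$. Moreover,
$$\sum_{m=\lceil\rho\rceil+1}^n\frac1m\ge\ln\frac n{2\rho}=\ln2+\frac12\ln\frac k\tau=\Omega(\lambda).$$
Since $\ell\lambda\ge\tau$, the hub is selected with probability at least $1-e^{-\Omega(\ell\lambda/\tau)}=\Omega(1)$.

In that event, the one location left without a center is a spoke. Hence $\varphi_k=\rho^2/n\ge\tau/48$. On the other hand, placing centers at all locations except the bait shows that $\mathrm{OPT}\le\beta$, and $\mathrm{OPT}>0$ because there are $k+1$ locations. With constant probability, therefore,
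$$\frac{\varphi_k}{\mathrm{OPT}}\ge\frac\tau{48}\cdot t\ell\lambda=\Omega(\ell\lambda\tau^2).\qquad∎$$

Lloyd's algorithm does not repair this solution. Its first iteration moves the center at the hub a distance $\rho/(n+1)<1/3$ toward the remaining spoke. No assignment changes, so it stops with cost $\rho^2/(n+1)$.

## A Other Related Work

**Plain $k$-means++.** For $\ell=1$, the bound $8(\ln k+2)$ of [AV07] was improved to $5(\ln k+2)$ in [MRS20]. The exact worst-case ratio is studied in [Red26].

**Perturbed sampling rules.** When an adversary may change each $D^2$-sampling probability by a small constant factor, [BERS20] prove a ratio of $O(\log^2k)$, and [GÖR23] improve it to $O(\log k)$. Selecting among $\ell$ candidates is more damaging. An arbitrary selection rule can have ratio $\Omega(k^{1-1/\ell})$ [GÖRT23], so Lemma 2.1 alone cannot give Theorem 3.1. Sampling by other powers of the distance is analyzed in [BNS23], which also contains a hard instance for the greedy variant.

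## B Proof of Theorem 4.1 for Bounded $k$

For bounded $k$, the required ratio is $\Omega(\ell)$. We use the standard example of a light point between two heavy ones (see [GÖRT23, Section 1]). Put weight $\ell k$ at each of $\pm e_1$ and weight $1$ at the origin. Also put weight $1$ at each of $\Lambda e_2,\dots,\Lambda e_{k-1}$, where $\Lambda^2\ge\ell k$. There are $k+1$ locations, and $0<\mathrm{OPT}\le1$.

The origin is the unique location closest to the centroid, so the first step selects it whenever it is drawn. This has probability $\Omega(1/k)=\Omega(1)$. One of the other $k$ locations then receives no center, and it costs at least $\ell k$. ∎

## References

[AV07] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. *SODA*, 2007.

[BERS20] A. Bhattacharya, J. Eube, H. Röglin, and M. Schmidt. Noisy, greedy and not so greedy k-means++. *ESA*, 2020. arXiv:1912.00653.

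[BNS23] E. Bamas, S. G. Nagarajan, and O. Svensson. An analysis of $D^\alpha$ seeding for k-means. arXiv:2310.13474, 2023.

[Das19] S. Dasgupta. Lecture notes on algorithms for k-means clustering. University of California, San Diego.

[GM66] J. P. Gilbert and F. Mosteller. Recognizing the maximum of a sequence. *Journal of the American Statistical Association*, 61, 1966.

[GÖR23] C. Grunau, A. A. Özüdoğru, and V. Rozhoň. Noisy k-means++ revisited. *ESA*, 2023.

[GÖRT23] C. Grunau, A. A. Özüdoğru, V. Rozhoň, and J. Tětek. A nearly tight analysis of greedy k-means++. *SODA*, 2023. arXiv:2207.07949.

[HRS21] N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

[MRS20] K. Makarychev, A. Reddy, and L. Shan. Improved guarantees for k-means++ and k-means++ parallel. *NeurIPS*, 2020.

[PVG+11] F. Pedregosa et al. Scikit-learn: Machine learning in Python. *Journal of Machine Learning Research*, 12, 2011.

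[Red26] A. Reddy. The exact approximation ratio of k-means++. arXiv:2611.14573, 2026.
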